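\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{cllry}{Corollary}

\begin{document}
\title{Observer-based Event-triggered Boundary Control of Globally Lipschitz Reaction-Diffusion PDEs: Arbitrary Dwell-Times and Optimal Decay in the Scalar 1-D Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies output feedback stabilization of a scalar 1-D reaction-diffusion PDE with a known, globally Lipschitz nonlinearity, one Dirichlet, Neumann, or Robin actuator, and one boundary sensor. It is shown that the minimal dwell-times $\tau_s$ and $\tau_a$ of the sensor and the actuator can be prescribed arbitrarily, however large the Lipschitz constant is. An optimization-based observer and an event-triggered controller make the loop globally input-to-state stable with respect to disturbances, noise, and the triggering threshold. When these vanish and both channels are periodic, the $L^2$-norm decays at least as fast as $\exp\big(-\varepsilon\pi^2t^3/(3(\tau_s+\tau_a)^2)+O(t^2)\big)$, where $\varepsilon$ is the diffusivity. In the worst case over initial states, no controller that sees the plant only through its samples and preserves the equilibrium does better with these dwell-times. For linear plants, this remains true when the events are placed on an arbitrarily fine clock with full knowledge of the state. Finally, globally Lipschitz systems with diagonal diffusion, in any space dimension, are stabilized at any exponential rate without Zeno behavior, using sufficiently many Neumann actuators and boundary sensors and sufficiently fast sampling.
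\end{abstract}

\section{Introduction}
In event-triggered control (ETC), measurements and control values are transmitted only when a triggering condition calls for them \cite{tabuada,girard}. A design can be implemented only if its events do not accumulate, which is usually guaranteed through a minimal dwell-time. One way to enforce a dwell-time is to check the condition at discrete instants \cite{petc}. Two questions then remain: how large may the dwell-time be, and what does triggering gain over periodic sampling? For stochastic systems, the gain can be substantial \cite{astrom}.

For parabolic PDEs, sampled-data and event-triggered boundary control by full-state feedback were developed in \cite{kk,ekk}. Rathnayake, Diagne, Espitia, and Karafyllis \cite{source} obtained a small dwell-time with boundary sensing only, for a linear constant-coefficient plant with Robin actuation. They left open whether Zeno behavior can be avoided for general parabolic systems with boundary actuation and observation, and they singled out Dirichlet and Neumann actuation as obstacles. Related work on linear plants covers modal designs \cite{kfs}, collocated sensing \cite{rdk}, and periodic and self-triggered mechanisms \cite{rd}. A recent abstract theory \cite{baloul} treats linear systems with bounded input and output operators and continuous measurements.

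For linear time-invariant plants, and locally for semilinear ones, long sampling periods can be handled by working on finitely many unstable modes \cite{liuhu}. The global nonlinear problem is different. The sampled-data observers of \cite{kag} and the observer-based controllers of \cite{kf} rest on small-gain conditions or matrix inequalities, which restrict the nonlinearity and, where there is sampling, its period. The difficulty is that the estimation error solves an equation with an unknown, rough, time-varying coefficient. This coefficient couples all the modes, and it is not evident why a growing error could not vanish at the sensor at every sampling instant. We show that for a scalar 1-D equation it cannot, and we determine how much decay each sample and each update provides. The main contributions are as follows:
\begin{itemize}
\item For every scalar 1-D plant with a known, globally Lipschitz nonlinearity, each of the three actuation types, and any dwell-times $\tau_s,\tau_a>0$, we construct an observer-based event-triggered controller that is globally input-to-state stabilizing (Theorem \ref{thm1}).
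\item For these plants, without noise or disturbances, the best worst-case decay of equilibrium-preserving controllers that use only the samples is
\begin{equation}\label{law}
\exp\Big(-\frac{\varepsilon\pi^2t^3}{3(\tau_s+\tau_a)^2}+O(t^2)\Big),
\end{equation}
and periodic sampling attains it. Thus the two dwell-times add, and the leading term depends neither on the nonlinearity nor on the boundary conditions. For linear plants, triggers that know the full state but fire on a discrete clock cannot improve it (Theorem \ref{thm2}).
\item For known, globally Lipschitz systems with diagonal diffusion in any dimension, finitely many Neumann actuators and boundary sensors give any exponential rate with a sufficiently small positive dwell-time (Theorem \ref{thm3}).
\end{itemize}

The main step is an estimate of the state by boundary samples, with a memory that fades at a cubic rate. Its proof combines the Sturm zero number \cite{angenent,lou} with the cone property from the theory of inertial manifolds \cite{fst}. The link between zero numbers and decay rates underlies the Floquet theory of \cite{clm}. The observer is a discounted full-information estimator in the sense of \cite{km}, and the passage from linear to semilinear control by a fixed point follows \cite{fpz}.

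The paper is organized as follows. Section II describes the plant and gives the estimates under sampling. Section III defines the control strategy, and Section IV contains the main results. Section V gives two examples, and Section VI concludes.

\textit{Notation:} $\mathbb R_+=[0,\infty)$, and $\mathbb N$ includes zero. The norm and the inner product of $L^2=L^2(0,1)$ are $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$, and $u[t]=u(\cdot,t)$. Suprema in time of distributed source terms are essential suprema. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\varepsilon$, the boundary conditions, the Lipschitz constant, and the bounds on the sampling intervals.

\section{Sampled Boundary Observation and Held Boundary Actuation}
Let us consider the plant
\begin{subequations}\label{plant}
\begin{align}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+f(x,t,u(x,t))+d(x,t),\\
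\mathcal B_0u[t]&=0,\qquad \mathcal B_1u[t]=U(t),
\end{align}
\end{subequations}
where $\varepsilon>0$, $u[0]\in L^2$, and $d\in L^\infty_{\rm loc}(\mathbb R_+;L^2)$ is an unknown disturbance. At each end $l\in\{0,1\}$, the boundary operator $\mathcal B_l$ and the complementary trace $\gamma_l$ are either
\[
\mathcal B_lv=v_x(l)+q_lv(l),\quad \gamma_lv=v(l),\qquad\text{or}\qquad \mathcal B_lv=v(l),\quad\gamma_lv=v_x(l),
\]
with $q_l\in\mathbb R$. The output is $\gamma u[t]$, where $\gamma$ is either $\gamma_0$ or $\gamma_1$.

\begin{ass}\label{ass1}
The function $f$ is known and measurable in $(x,t)$. It satisfies $f(x,t,0)=0$ and $|f(x,t,v)-f(x,t,v')|\le L|v-v'|$ for some $L\ge0$ and all $v,v'\in\mathbb R$.
\end{ass}

\begin{rmk}
The plant of \cite{source} has $f=\lambda u$, $q_0=0$, $\gamma=\gamma_0$, and $q_1>(\lambda+\varepsilon)/(2\varepsilon)$. Here no relation between $L$, $\varepsilon$, and $q_1$ is required.
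\end{rmk}

For $0<\tau\le h$, a \emph{$(\tau,h)$-schedule} is a sequence $0=t_0<t_1<\cdots$ with $\tau\le t_{j+1}-t_j\le h$. An input is \emph{held} on this schedule if $U(t)=U_j$ for $t\in(t_j,t_{j+1}]$, and we set $U(0)=0$. The estimates will involve the weight
\begin{equation}\label{beta}
\beta_h(r)=\exp\Big(-\frac{\kappa r^3}{h^2}+C(1+r^2)\Big),\qquad \kappa=\frac{\varepsilon\pi^2}{3},\qquad r\ge0.
\end{equation}
Constant factors and bounded shifts of $r$ can be absorbed by increasing $C$, and we do so without further mention. Convexity gives $r^3/h^2+r'^3/h'^2\ge(r+r')^3/(h+h')^2$. Hence, with a larger $C$ on the right,
\begin{equation}\label{conv}
\beta_h(r)\beta_{h'}(r')\le e^{-r'}\beta_{h+h'}(r+r').
\end{equation}

\subsection{Well-posedness and the Zero Number}
Let $A=-\varepsilon\partial_x^2$ with the homogeneous boundary conditions. Denote its eigenvalues by $\mu_0<\mu_1<\cdots$ and its orthonormal eigenfunctions by $e_n$. The classical Sturm--Liouville formulas give
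\begin{equation}\label{spec}
\begin{gathered}
\mu_n=\varepsilon\pi^2n^2+O(1+n),\qquad |\mu_k-\mu_n|\ge c|k^2-n^2|,\\
\Vert\partial_x^\iota e_n\Vert_\infty\le C(1+n)^\iota\quad(\iota=0,1),\qquad |\gamma_le_n|\ge c(1+n)^{\iota_l},
\end{gathered}
\end{equation}
where $\iota_l=1$ at a Dirichlet end and $\iota_l=0$ otherwise. The function $e_n$ has exactly $n$ zeros in $(0,1)$, all simple. For large $n$, it takes values of modulus at least $1$, with alternating signs, at $n+1$ points. We write $X_n=\operatorname{span}\{e_0,\ldots,e_n\}$.

By Assumption \ref{ass1}, every solution of \eqref{plant}, and every difference of two solutions, solves a problem of the form
\begin{equation}\label{lin}
w_t=\varepsilon w_{xx}+a(x,t)w+g,\qquad \mathcal B_0w=0,\qquad\mathcal B_1w=V,\qquad \Vert a\Vert_\infty\le L.
\end{equation}
A solution of \eqref{lin} with $g=0$ and $V=0$, for some such $a$, is called \emph{free}.

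\begin{prop}\label{wp}
For piecewise constant inputs, \eqref{plant} and \eqref{lin} have unique mild solutions in $C^0(\mathbb R_+;L^2)$, whose profiles belong to $C^1([0,1])$ for $t>0$. For \eqref{lin} and each $T>0$, the following hold, with $C$ depending also on $T$.
\begin{enumerate}
\item[(i)] For $0<t-r\le T$, we have $\Vert w[t]\Vert\le C\big(\Vert w[r]\Vert+\sup_{(r,t)}\Vert g\Vert+\sup_{(r,t)}|V|\big)$. If $V=0$, then $\Vert w[t]\Vert_{C^1}\le C\big((t-r)^{-7/8}\Vert w[r]\Vert+\sup_{(r,t)}\Vert g\Vert\big)$.
\item[(ii)] Let $w^k$ be solutions with $V^k=0$, bounded $w^k[0]$, and $g^k\to0$ in $L^\infty(0,T;L^2)$. Then a subsequence converges in $C^0([r,T];C^1)$, for every $r>0$, to a free solution on $(0,T]$.
\item[(iii)] Let $g^k=g=0$. If $w^k[0]\to w[0]$ in $L^2$, $a^k\to a$ weakly-$*$, and $V^k\to V$ uniformly on $[0,T]$, then $w^k\to w$ in $C^0([0,T];L^2)$.
\item[(iv)] Let $w$ solve \eqref{lin} without a source. Let $\psi$ solve $-\psi_t=\varepsilon\psi_{xx}+a\psi+g$ on $[\theta,T]$ with homogeneous boundary conditions. With $b=-\varepsilon$ for Dirichlet actuation and $b=\varepsilon$ otherwise,
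\begin{equation}\label{dual}
\langle w[T],\psi[T]\rangle-\langle w[\theta],\psi[\theta]\rangle=\int_\theta^T\Big(bV(t)\gamma_1\psi[t]-\langle w[t],g[t]\rangle\Big)dt.
\end{equation}
\end{enumerate}
\end{prop}
\textit{Proof:} See Appendix A.\smallskip

Let $Z(v)$ be the number of zeros of $v$ in $[0,1]$, not counting Dirichlet ends. We use the following theorem of Angenent \cite{angenent}; see \cite{lou} for Robin conditions.

\begin{prop}\label{sturm}
Let $w$ be a free solution on an open time interval, with $w[t]\ne0$ for all $t$. Then $Z(w[t])$ is finite and nonincreasing. If $w(x_0,r)=w_x(x_0,r)=0$ for some $x_0\in[0,1]$, then $Z(w[t])>Z(w[t'])$ for $t<r<t'$.
\end{prop}

Because of the boundary condition, every zero of $t\mapsto\gamma w[t]$ is such a multiple zero, and so it lowers $Z$.

\subsection{The Level of a Solution}
Let $P_n$ be the orthogonal projection onto $X_n$, let $Q_n=I-P_n$, and set $Q_{-1}=I$. We define the \emph{level} of $v\neq0$ by
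\[
\nu(v)=\min\{n\in\mathbb N:\Vert P_nv\Vert\ge\Vert Q_nv\Vert\}.
\]
A solution of \eqref{lin} is called \emph{nearly free} on an interval if $V=0$, $w[t]\ne0$, and $\Vert g[t]\Vert\le\Vert w[t]\Vert$ there. Then $F=aw+g$ satisfies $\Vert F[t]\Vert\le K\Vert w[t]\Vert$ with $K=L+1$. Fix $n_0$ such that $\mu_{n+1}-\mu_n>2K$ for $n\ge n_0$.

\begin{lem}\label{lem1}
Let $w$ be nearly free on $[t,t']$. Then $\max\{\nu(w[\cdot]),n_0\}$ is nonincreasing, and for each $n\in\mathbb N$,
\begin{align}
\Vert w[t']\Vert&\le 2^{1/2}e^{-(\mu_n-2K)(t'-t)}\Vert w[t]\Vert&&\text{if }\nu\ge n\text{ on }[t,t'],\label{up}\\
\Vert w[t']\Vert&\ge 2^{-1/2}e^{-(\mu_n+2K)(t'-t)}\Vert w[t]\Vert&&\text{if }\nu\le n\text{ on }[t,t'].\label{low}
\end{align}
\end{lem}
\textit{Proof:} The energy identities give, almost everywhere,
\begin{equation}\label{en}
\begin{split}
\tfrac{d}{dt}\Vert P_nw\Vert^2&\ge-2\mu_n\Vert P_nw\Vert^2+2\langle F,P_nw\rangle,\\
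\tfrac{d}{dt}\Vert Q_nw\Vert^2&\le-2\mu_{n+1}\Vert Q_nw\Vert^2+2\langle F,Q_nw\rangle.
\end{split}
\end{equation}
Let $p=\Vert P_nw\Vert^2/\Vert w\Vert^2$. The vector $(1-p)P_nw-pQ_nw$ has norm $\sqrt{p(1-p)}\Vert w\Vert$. Therefore,
\[
\dot p\ge2(\mu_{n+1}-\mu_n)p(1-p)-2K\sqrt{p(1-p)}.
\]
For $n\ge n_0$, the right side is positive near $p=1/2$. Hence the condition $p\ge1/2$, which is equivalent to $\nu\le n$, persists in time.

If $\nu\ge n$, then $\Vert w\Vert\le\sqrt2\Vert Q_{n-1}w\Vert$, and \eqref{up} follows from \eqref{en} for $Q_{n-1}$. If $\nu\le n$, then $\Vert w\Vert\le\sqrt2\Vert P_nw\Vert$, and \eqref{low} follows from \eqref{en} for $P_n$.\qed\smallskip

In particular, a free solution with $w[0]\neq0$ never becomes zero. Suppose further that $w[0]\in X_N$. Extend $w$ to negative times, within $X_N$, by taking $a=0$ there. As $t\to-\infty$, the normalized profile tends in $C^1$ to $\pm e_k$ for some $k\le N$, so that $Z(w[t])=k$ for very negative $t$. Proposition \ref{sturm} then gives
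\begin{equation}\label{count}
0\le Z(w[t])\le N-\#\{r\in(0,t):\gamma w[r]=0\},\qquad t>0.
\end{equation}

The next lemma shows that a solution which stays at one high level cannot hide from the sensor.

\begin{lem}\label{lem2}
Let $0<\tau\le h$ and $\delta=\tau/4$. There exists $n_*\ge n_0$ with the following property. If $w$ is nearly free and has constant level $n>n_*$ on $[s-2\delta,s+2\delta]$, then
\[
Z(w[s])\ge n\qquad\text{and}\qquad|\gamma w[s]|>\Vert w[s+\delta]\Vert.
\]
If $w$ remains nearly free up to a time $s'\in[s+\tau,s+h]$, then the mean of $\gamma w$ over $[s,s']$ also exceeds $\Vert w[s+\delta]\Vert$ in modulus.
\end{lem}
\textit{Proof:} Normalize $\Vert w[s]\Vert=1$ and let $v[t]=e^{\mu_n(t-s)}w[t]$. By \eqref{up} and \eqref{low}, we have $c\le\Vert v[t]\Vert\le C$ for $|t-s|\le2\delta$, uniformly in $n$. The coefficients $v_k=\langle v,e_k\rangle$ satisfy
\[
\dot v_k=(\mu_n-\mu_k)v_k+G_k,\qquad \sum_kG_k^2\le C.
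\]
Let $|t-s|\le\delta$. We integrate this equation forward from $t-\delta$ if $k>n$, and backward from $t+\delta$ if $k<n$. The Cauchy--Schwarz inequality and \eqref{spec} give, for $\iota=0,1$,
\[
\Vert\partial_x^\iota(v[t]-v_n(t)e_n)\Vert_\infty\le C\Big(\chi(\delta)+\int_0^\delta\chi(r)dr\Big),\qquad
\chi^2(r)=\sum_{k\ne n}(1+k)^{2\iota}e^{-2|\mu_k-\mu_n|r}.
\]
With $j=|k-n|\ge1$, we have $1+k\le4nj$ and $2|k^2-n^2|\ge j^2+n$. Hence
\[
\chi^2(r)\le Cn^{2\iota}e^{-cnr}\sum_{j\ge1}j^2e^{-cj^2r}\le Cn^{2\iota}e^{-cnr}r^{-3/2},
\]
and so
\[
\Vert\partial_x^\iota(v[t]-v_n(t)e_n)\Vert_\infty\le Cn^{\iota-1/4}.
\]
For large $n$, it follows that $|v_n(t)|\ge c$. By the properties of $e_n$, the profile $v[t]$ then has at least $n$ zeros in $(0,1)$, and $|\gamma v[t]|\ge c$ for $|t-s|\le\delta$. Since $\Vert w[s+\delta]\Vert\le Ce^{-\mu_n\delta}$, the first two claims hold for large $n$.

The continuous function $\gamma v$ has a constant sign on $[s,s+\delta]$, so $|\int_s^{s+\delta}\gamma w\,dt|\ge c/\mu_n$. Proposition \ref{wp}(i) and \eqref{up} with $n=0$ give
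\[
\int_{s+\delta}^{s'}|\gamma w|\,dt\le C\Vert w[s+\delta]\Vert\le Ce^{-\mu_n\delta}.
\]
Thus the mean has modulus at least $(c/\mu_n-Ce^{-\mu_n\delta})/h$. This exceeds $\Vert w[s+\delta]\Vert$ for large $n$.\qed

\subsection{Estimates under Sampling}
Given a schedule $(r_i)$, we consider two kinds of \emph{readings} of a solution on $[0,\theta]$:
\[
\Lambda_iw=\gamma w[r_i]\quad(0<r_i\le\theta),\qquad\text{or}\qquad
\Lambda_iw=\frac1{r_{i+1}-r_i}\int_{r_i}^{r_{i+1}}\gamma w[t]\,dt\quad(r_{i+1}\le\theta).
\]
The first kind describes a sampler. The second is dual to a zero-order hold.

\begin{prop}\label{key}
For all $L$ and $0<\tau\le h$, the constant in $\beta_h$ can be chosen so that the following holds. For every $(\tau,h)$-schedule, either kind of reading, every $\theta\ge0$, and every solution of \eqref{lin} with $V=0$,
\begin{equation}\label{ioss}
\Vert w[\theta]\Vert\le\max\Big\{\beta_h(\theta)\Vert w[0]\Vert,\ \sup_{t\le\theta}\beta_h(\theta-t)\Vert g[t]\Vert,\ \max_i\beta_h(\theta-r_i)|\Lambda_iw|\Big\}.
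\end{equation}
\end{prop}
\textit{Proof:} See Appendix B.

\begin{prop}\label{plan}
For all $L$ and $0<\tau\le h$, the constant in $\beta_h$ can be chosen so that the following holds. Let $(t_j)$ be a $(\tau,h)$-schedule, $\theta\ge0$, and $\zeta\in L^2$, and let $\tilde f$ satisfy Assumption \ref{ass1} for $t\ge\theta$. Then there is a held input $V$, with $V_j=0$ whenever $t_j<\theta$, such that the solution $w$ of \eqref{plant} with nonlinearity $\tilde f$, input $V$, $d=0$, and $w[\theta]=\zeta$ satisfies
\begin{equation}\label{planest}
\Vert w[t]\Vert+|V(t)|\le\beta_h(t-\theta)\Vert\zeta\Vert,\qquad t\ge\theta.
\end{equation}
\end{prop}
\textit{Proof:} See Appendix C.\smallskip

The last estimate goes in the opposite direction.

\begin{prop}\label{slow}
Let $\tau_s,\tau_a>0$, $T\ge T_1:=(\tau_s+\tau_a)/\min\{\tau_s,\tau_a\}$, and $\theta=T\tau_s/(\tau_s+\tau_a)$. Let $w$ solve \eqref{lin} with $g=0$ and $w[0]\in X_N\setminus\{0\}$. Suppose that $\gamma w$ vanishes at $N$ instants of $(0,\theta]$ that are at least $\tau_s$ apart. Suppose also that $V=0$ on $[0,\theta]$, and that on $(\theta,T)$ it is piecewise constant with jumps at least $\tau_a$ apart. Then
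\begin{equation}\label{slowest}
\Vert w[T]\Vert\ge\exp\Big(-\frac{\kappa T^3}{(\tau_s+\tau_a)^2}-CT^2\Big)\Vert w[0]\Vert.
\end{equation}
\end{prop}
\textit{Proof:} See Appendix D.

\section{Observer-based Event-triggered Boundary Control}
The controller stores a planned trajectory of the undisturbed plant. After each sample, it corrects the plan so that the plan starts from the new estimate. The correction solves an equation with the same Lipschitz constant as the plant. This lets us add the corrections although the plant is nonlinear.

\begin{dfn}\label{def1}
Let $(s_i)$ be a $(\tau_s,h_s)$-schedule, which may be generated on line by any causal mechanism. Let $(t_j)$ be a $(\tau_a,h_a)$-schedule fixed in advance. Let $m:\mathbb R_+\to\mathbb R_+$ be a locally bounded threshold. Set $\bar y_0=0$, $\hat u^0=0$, and $U_0=0$. The strategy has four components.
\begin{enumerate}
\item (The sensor trigger) At $s_i$, $i\ge1$, the sensor reads $y_i=\gamma u[s_i]+z_i$, where $z_i$ is noise. If $|y_i-\bar y_{i-1}|>m(s_i)$, it transmits $\bar y_i=y_i$. Otherwise nothing is sent and $\bar y_i=\bar y_{i-1}$. The instants $s_i$ are known to the observer as they occur.

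\item (The observer) For $\xi\in L^2$ and $g\in L^\infty(0,s_i;L^2)$, let $v$ solve \eqref{plant} with initial state $\xi$, disturbance $g$, and the input applied so far. With the weight of Proposition \ref{key}, define
\[
J_i(\xi,g)=\max\Big\{\beta_{h_s}(s_i)\Vert\xi\Vert,\ \sup_{t\le s_i}\beta_{h_s}(s_i-t)\Vert g[t]\Vert,\ \max_{1\le k\le i}\beta_{h_s}(s_i-s_k)|\bar y_k-\gamma v[s_k]|\Big\}.
\]
Choose a pair with $J_i(\xi,g)\le2\inf J_i$, and let $\zeta_i=v[s_i]-\hat u^{i-1}[s_i]$.

\item (The control law) Apply Proposition \ref{plan} with $\theta=s_i$, $\zeta=\zeta_i$, and
\[
\tilde f(x,t,w)=f\big(x,t,\hat u^{i-1}(x,t)+w\big)-f\big(x,t,\hat u^{i-1}(x,t)\big).
\]
Let $V^i$ and $w^i$ be the resulting input and solution, and set $\hat u^i=\hat u^{i-1}+w^i$ on $[s_i,\infty)$. The state estimate is $\hat u[t]=\hat u^i[t]$ for $t\in[s_i,s_{i+1})$, $i\in\mathbb N$.

\item (The actuator trigger) At $t_j$, $j\ge1$, compute $\bar U_j=\sum_{0<s_i\le t_j}V_j^i$. If $|\bar U_j-U_{j-1}|>m(t_j)$, update the input to $U_j=\bar U_j$. Otherwise keep $U_j=U_{j-1}$.
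\end{enumerate}
\end{dfn}

The choice in 2) is always possible. Indeed, if $\inf J_i=0$, then $J_i(0,0)=0$ by Proposition \ref{wp}(i). We fix deterministic selections in 2) and 3). Only finitely many instants $s_i,t_j$ lie in a bounded interval, and $u[t]$ depends only on the input before $t$. Hence Proposition \ref{wp} defines the closed-loop solution uniquely on $\mathbb R_+$.

Let $\varrho:\mathbb R_+\to\mathbb R_+$ be any locally bounded function with $\Vert d[t]\Vert\le\varrho(t)$ almost everywhere, $m\le\varrho$, and $|z_i|\le\varrho(s_i)$. It need not be known to the controller. We write
\[
E_h(t)=\beta_h(t)\Vert u[0]\Vert+\sup_{0\le r\le t}\beta_h(t-r)\varrho(r).
\]

\begin{lem}\label{lem3}
Under Definition \ref{def1}, with a suitable constant in the weight, it holds that $\Vert u[t]-\hat u^i[t]\Vert\le E_{h_s}(t)$ for $t\in[s_i,s_{i+1}]$, $i\in\mathbb N$, and $\Vert\zeta_i\Vert\le E_{h_s}(s_i)$ for $i\ge1$.
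\end{lem}
\textit{Proof:} We have $|\bar y_k-\gamma u[s_k]|\le2\varrho(s_k)$, so $J_i(u[0],d)\le2E_{h_s}(s_i)$. Let $(\xi,g)$ be the pair chosen at $s_i$. Then $u-v$ solves \eqref{lin} with zero input and source $d-g$. Since $\hat u^i[s_i]=v[s_i]$, Proposition \ref{key} and the triangle inequality give
\[
\Vert u[s_i]-\hat u^i[s_i]\Vert\le J_i(u[0],d)+J_i(\xi,g)\le6E_{h_s}(s_i).
\]
The resulting bound is trivial for $i=0$.

By induction, $\hat u^i$ solves \eqref{plant} with $d=0$ and the input $V^1+\cdots+V^i$. On $(s_i,s_{i+1}]\cap(t_j,t_{j+1}]$, this input equals $\bar U_j$, where $\bar U_0=0$. Moreover, $|U_j-\bar U_j|\le\varrho(t_j)$. Proposition \ref{wp}(i) thus yields, for $t\in[s_i,s_{i+1}]$,
\[
\Vert u[t]-\hat u^i[t]\Vert\le CE_{h_s}(s_i)+C\sup\{\varrho(r):r\ge0,\ t-h_s-h_a\le r\le t\}.
\]
This proves the first claim. The second follows from $\zeta_i=(\hat u^i-u)[s_i]+(u-\hat u^{i-1})[s_i]$.\qed

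\section{Main Results}
\begin{thme}\label{thm1}
Let Assumption \ref{ass1} hold with any $L$, and let $0<\tau_s\le h_s$ and $0<\tau_a\le h_a$ be arbitrary. Under Definition \ref{def1}, the closed-loop system has a unique solution for every $u[0]\in L^2$. Sensor events are at least $\tau_s$ apart, and actuator events are at least $\tau_a$ apart. There is a constant $C$ in \eqref{beta} such that, for all $t\ge0$,
\begin{align}
\Vert u[t]-\hat u[t]\Vert&\le\beta_{h_s}(t)\Vert u[0]\Vert+\sup_{0\le r\le t}\beta_{h_s}(t-r)\varrho(r),\label{obs}\\
\Vert u[t]\Vert+\Vert\hat u[t]\Vert+|U(t)|&\le\beta_{h_s+h_a}(t)\Vert u[0]\Vert+\sup_{0\le r\le t}\beta_{h_s+h_a}(t-r)\varrho(r).\label{iss}
\end{align}
\end{thme}
\textit{Proof:} Well-posedness was shown in Section III, and events can occur only on the two schedules. Estimate \eqref{obs} is contained in Lemma \ref{lem3}.

Let $\bar U$ be the held input with values $\bar U_j$. Then $\hat u[t]=\sum_{0<s_i\le t}w^i[t]$ and $\bar U(t)=\sum_{0<s_i\le t}V^i(t)$. From \eqref{planest}, Lemma \ref{lem3}, and \eqref{conv}, we obtain
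\[
\Vert\hat u[t]\Vert+|\bar U(t)|\le\sum_{0<s_i\le t}\beta_{h_a}(t-s_i)E_{h_s}(s_i)\le E_{h_s+h_a}(t)\sum_{0<s_i\le t}e^{-(t-s_i)}\le\frac{E_{h_s+h_a}(t)}{1-e^{-\tau_s}}.
\]
Together with \eqref{obs} and $|U_j-\bar U_j|\le\varrho(t_j)$, this gives \eqref{iss}.\qed

\begin{cllry}\label{cor1}
Let $d=0$ and $z_i=0$ in Theorem \ref{thm1}. If $m(t)=m_0e^{-\omega t}$ with any $\omega>0$, then $\Vert u[t]\Vert\le C_\omega e^{-\omega t}(\Vert u[0]\Vert+m_0)$. If $m=0$, $s_i=i\tau_s$, and $t_j=j\tau_a$, then
\begin{equation}\label{cubic}
\Vert u[t]\Vert\le\exp\Big(-\frac{\varepsilon\pi^2t^3}{3(\tau_s+\tau_a)^2}+C(1+t^2)\Big)\Vert u[0]\Vert,\qquad t\ge0.
\end{equation}
\end{cllry}
\textit{Proof:} Take $\varrho=m$ in \eqref{iss}, and note that $\beta_h(r)\le C_\omega e^{-\omega r}$.\qed\smallskip

We now show that \eqref{cubic} cannot be improved. Let $d=0$ and $z_i=0$. We consider controllers whose sampling instants are positive and at least $\tau_s$ apart, and whose input is piecewise constant with updates at least $\tau_a$ apart. No linearity, continuity, or bound on the input is assumed. We distinguish two classes.
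\begin{itemize}
\item A controller is \emph{sample-based} if, at time zero and after each sample, the next sampling instant and the input up to that instant are functions of the samples read so far. It must also preserve the equilibrium, that is, apply $U=0$ as long as all samples are zero.
\item A controller is \emph{clocked} if all its events lie in $\Delta\mathbb N$ for some $\Delta>0$, and each input value is a function of the event times and of the samples read so far. The event times may depend on the initial state in any way. This includes triggers that monitor the output or the full state continuously.
\end{itemize}
The controller giving \eqref{cubic} is sample-based. It is also clocked if $\tau_s,\tau_a\in\Delta\mathbb N$.

\begin{thme}\label{thm2}
Let Assumption \ref{ass1} hold. Consider either (a) a sample-based controller, or (b) a clocked controller and a linear plant, $f=a(x,t)u$. For every $R>0$ and $T\ge T_1$, there is an initial state with $\Vert u[0]\Vert\le R$ and
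\begin{equation}\label{converse}
\Vert u[T]\Vert\ge R\exp\Big(-\frac{\varepsilon\pi^2T^3}{3(\tau_s+\tau_a)^2}-CT^2\Big).
\end{equation}
The constant $C$ does not depend on the controller, except through $\Delta$ in case (b).
\end{thme}
\textit{Proof:} Let $\theta$ be as in Proposition \ref{slow}.

(a) Let $s_1,\ldots,s_N$ be the sampling instants in $(0,\theta]$ when $u[0]=0$. Let $u^\xi$ be the solution of \eqref{plant} with zero input and initial state $\xi$. Define the continuous map
\[
G:X_N\to\mathbb R^{N+1},\qquad G(\xi)=\big(\gamma u^\xi[s_1],\ldots,\gamma u^\xi[s_N],\gamma u^\xi[\theta+1]\big).
\]
The difference $u^\xi-u^{\xi'}$ is a free solution starting in $X_N$. By \eqref{count}, its trace cannot vanish $N+1$ times unless $\xi=\xi'$. Hence $G$ is injective.

The ratio $|G(\xi)|/\Vert\xi\Vert$ is bounded away from zero. Otherwise, Proposition \ref{wp}(ii),(iii), applied to a sequence of the free solutions $u^\xi/\Vert\xi\Vert$, would give a free solution that starts from a unit vector of $X_N$ and whose trace vanishes $N+1$ times. This contradicts \eqref{count}.

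Thus $G$ is proper, and it is open by invariance of domain. It is therefore a homeomorphism onto $\mathbb R^{N+1}$. The preimage of the last coordinate axis is connected, unbounded, and contains $0$, so it contains a point $\xi$ with $\Vert\xi\Vert=R$.

Start the closed loop from $\xi$. By induction on the samples, the controller reads zero at $s_1,\ldots,s_N$ and applies $U=0$ on $[0,\theta]$. Proposition \ref{slow} with $w=u$ gives \eqref{converse}.

(b) Number the admissible patterns of sensor and actuator events in $[0,T]$ by $\sigma=1,\ldots,D$, where $D\le4^{1+T/\Delta}$. Let pattern $\sigma$ have $N_\sigma$ sampling instants in $(0,\theta]$. Since the plant is linear and $\dim X_{N_\sigma}=N_\sigma+1$, there is a unit vector $v_\sigma\in X_{N_\sigma}$ whose zero-input output vanishes at these instants. Consider the initial states
\[
\xi(k)=RD^{-2}\sum_{\sigma=1}^Dk_\sigma v_\sigma,\qquad k\in\{0,\ldots,D\}^D,
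\]
all of which have norm at most $R$. Some pattern $\sigma$ is produced by at least $(D+1)^D/D>(D+1)^{D-1}$ of the indices $k$. Two of these indices differ only in the coordinate $k_\sigma$.

Let $w$ be the difference of the two corresponding closed-loop solutions. Then $w[0]$ is a multiple of $v_\sigma$ of norm at least $RD^{-2}$. The two runs have the same event times in $[0,T]$. By induction on the events, they have the same samples and the same input up to time $\theta$. Hence Proposition \ref{slow} applies to $w$. One of the two solutions has norm at least $\Vert w[T]\Vert/2$ at time $T$, and $\ln(2D^2)=O(T)$. This proves \eqref{converse}.\qed

\begin{rmk}
The law \eqref{law} has a simple interpretation. To remain unseen, a solution must descend about one level per sample. Once it has been seen, the controller can raise its decay rate by about one eigenvalue per update. The worst initial state stays unseen until the time $\theta$ that minimizes $\theta^3/\tau_s^2+(T-\theta)^3/\tau_a^2$, and the minimum equals $T^3/(\tau_s+\tau_a)^2$.
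\end{rmk}

\begin{rmk}
Event times carry information \cite{timing}, and an exactly known real instant could encode the whole state. The clock in case (b) rules this out. Theorem \ref{thm2} concerns worst-case decay at given dwell-times. It does not exclude savings from triggering along particular trajectories.
\end{rmk}

\begin{rmk}
Theorem \ref{thm1} establishes what is achievable, but it does not give a closed-form controller. The design uses the whole record of samples and the future values of $f$. Its constants come from a compactness argument and are not explicit.
\end{rmk}

The strategy also applies when there is no zero number, provided that sampling is fast enough. Let $\Omega$ be a bounded, connected, smooth domain of any dimension, with outer normal $\mathbf n$. Let $\Gamma_a,\Gamma_s$ be nonempty open subsets of $\partial\Omega$. Let $(\chi_l^a)_{l\ge1}$ and $(\chi_l^s)_{l\ge1}$ be sequences of smooth functions supported in these sets, with dense spans in $L^2(\Gamma_a;\mathbb R^p)$ and $L^2(\Gamma_s;\mathbb R^p)$, respectively. For $u(x,t)\in\mathbb R^p$ and a constant positive diagonal matrix $\mathcal D$, consider
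\begin{equation}\label{sys}
u_t=\mathcal D\nabla^2u+f(x,t,u)+d,\qquad \mathcal D\partial_{\mathbf n}u=\sum_{l=1}^MU^{(l)}(t)\chi_l^a,\qquad \gamma u=\Big(\int_{\partial\Omega}u\cdot\chi_l^s\Big)_{l\le M}.
\end{equation}
Here $\Vert\cdot\Vert$ is the norm of $L^2(\Omega;\mathbb R^p)$ and $|\cdot|$ is the Euclidean norm. Constants may depend on all these data and on the rate $\omega$ below.

\begin{thme}\label{thm3}
Let $f$ satisfy Assumption \ref{ass1} on $\mathbb R^p$, and let $\omega>0$. There exist $M$ and $h>0$ with the following property. For every $\tau\in(0,h]$ and any two $(\tau,h)$-schedules, the strategy of Definition \ref{def1}, with weights of the form $Ce^{-(\omega+1)r}$, is well defined for \eqref{sys}. It has dwell-time $\tau$ on both channels, and
\[
\Vert u[t]\Vert+\Vert\hat u[t]\Vert+|U(t)|\le Ce^{-\omega t}\Vert u[0]\Vert+C\sup_{0\le r\le t}e^{-\omega(t-r)}\varrho(r),\qquad t\ge0.
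\]
\end{thme}
\textit{Proof:} We have $f(v)-f(v')=a(v-v')$ with the matrix $a=(f(v)-f(v'))(v-v')^\top/|v-v'|^2$, whose norm is at most $L$. Proposition \ref{wp} holds for the resulting linear system, with $H^1(\Omega)$ in place of $C^1$; see Appendix A. The adjoint equation contains $a^\top$, and \eqref{dual} holds with $b=1$ and $\gamma_1\psi=(\int_{\partial\Omega}\psi\cdot\chi_l^a)_{l\le M}$.

Step 3 of Appendix B, Appendix C, and the proofs of Lemma \ref{lem3} and Theorem \ref{thm1} use neither the level nor the zero number. Besides Proposition \ref{wp}, they use only \eqref{quiet}, the absorption of bounded shifts in the weight, and \eqref{conv}. Exponential weights absorb bounded shifts, and \eqref{conv} is replaced by $e^{-(\omega+1)(r+r')}\le e^{-r'}e^{-\omega(r+r')}$. Thus it suffices to prove \eqref{quiet}, for both traces, with $\varphi(r)=ce^{(\omega+1)r}$.

We claim that the following holds for all large $k$. If $M=k$, $h=\eta=1/k$, and $w$ is $\eta$-quiet on $[t,t+1]$ in the sense of Appendix B, then
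\[
\Vert w[t+1]\Vert\le e^{-\omega-1}\Vert w[t]\Vert.
\]
Iterating this claim, and using the energy bound on a remaining interval shorter than one, gives \eqref{quiet}.

Suppose that the claim fails for infinitely many $k$. Translate the intervals to $[0,1]$, normalize the initial states, and apply Proposition \ref{wp}(ii). We obtain a free solution with $w[1]\ne0$. The readings tend to zero and the schedules become dense. Hence $w=0$ on $\Gamma\times(0,1)$, where $\Gamma$ is $\Gamma_s$ or $\Gamma_a$.

Enlarge $\Omega$ to a smooth connected domain by pushing the boundary outward inside $\Gamma$. The extension of $w$ by zero solves the Neumann problem there and vanishes on an open subset. For scalar functions $\phi$ with zero Neumann data that vanish on this subset, the Carleman estimate of \cite{fggp} implies, for all large $s$,
\[
s^3\iint e^{-2s\alpha}|\phi|^2\le C\iint e^{-2s\alpha}|\phi_t-\varepsilon\nabla^2\phi|^2,\qquad \alpha=\frac{\alpha_0(x)}{t(1-t)}>0.
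\]
The same $\alpha_0$ serves for every $\varepsilon>0$, because rescaling time only rescales $s$. We apply this estimate to each component of $w$ and add. The right side is at most $CL^2\iint e^{-2s\alpha}|w|^2$. Taking $s$ large gives $w=0$, a contradiction.\qed

\section{Examples}
The two examples below are analytical, and no simulation is reported.

First, consider the plant simulated in \cite{source}, with $\varepsilon=0.1$, $f=0.25u$, $q_0=0$, and $q_1=2.3$. The larger of the dwell-times certified there is $2.2\times10^{-3}$ s, with continuous measurements. By Theorem \ref{thm1}, any dwell-time can be used on both channels. For $\tau_s=\tau_a=1$ s, the optimal worst-case exponent is $-\pi^2t^3/120+O(t^2)$. Its leading term is unchanged if $f$ is replaced by $10^3\sin u$, or if the actuation is of Dirichlet type. Long dwell-times are paid for in the transient. Since $U=0$ before the first sample, the initial state $e_0$ of the linear plant grows by the factor $e^{(0.25-\mu_0)\tau_s}$ before any control acts.

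Second, Theorem \ref{thm1} does not extend to coupled equations with a scalar sensor. Let
\[
u_t=\varepsilon u_{xx}+\lambda u+\varpi v,\qquad v_t=\varepsilon v_{xx}+\lambda v-\varpi u,
\]
with $\lambda,\varpi>0$, Neumann conditions, and output $u(0,t)$. The growing solution $e^{\lambda t}(\sin\varpi t,\cos\varpi t)$ has zero output at every multiple of $\pi/\varpi$. Hence no observer converges from all initial states with this sampling period.

\section{Conclusion}
We have shown that a scalar 1-D reaction-diffusion PDE with a known, globally Lipschitz nonlinearity can be globally stabilized from boundary samples, with any dwell-times at the sensor and the actuator. We have also determined the optimal worst-case decay among sample-based controllers and, for linear plants, among clocked event-triggered controllers. Its leading term depends only on the diffusivity and the sum of the two dwell-times. For globally Lipschitz systems with diagonal diffusion in any dimension, a small positive dwell-time is available with finitely many Neumann actuators and boundary sensors.

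Explicit constants and recursive finite-dimensional implementations remain to be found. It is also open whether Theorem \ref{thm2}(b) holds for nonlinear plants.

\section*{Appendix A\\Proof of Proposition \ref{wp}}
We use standard facts on analytic semigroups \cite{henry}. Let $Y$ be the domain of $(A-\mu_0+1)^{7/8}$. It embeds compactly in $C^1([0,1])$, and $\Vert e^{-tA}\Vert_{L^2\to Y}\le Ct^{-7/8}$ for $0<t\le T$. With $F=f(\cdot,\cdot,w)+d$ or $F=aw+g$, a mild solution is defined by
\[
w[t]=e^{-tA}w[0]+\int_0^te^{-(t-r)A}F[r]\,dr+\sum_nb\,(\gamma_1e_n)\Big(\int_0^te^{-\mu_n(t-r)}V(r)\,dr\Big)e_n.
\]
The sequence $\gamma_1e_n/(1+|\mu_n|)$ is square summable. Hence the last term is continuous in $L^2$ and bounded by $C\sup|V|$. For a piecewise constant input, it is a finite sum of step responses, each of which is smooth in $x$. A contraction argument, Gronwall's inequality, and the smoothing bound give existence, uniqueness, regularity, and (i).

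In (ii), the solutions are bounded in $Y$ on $[r,T]$, and each of their Fourier coefficients is uniformly Lipschitz in time. Thus they are precompact in $C^0([r,T];C^1)$. Along a subsequence, $a^k\to a$ weakly-$*$, so $a^kw^k\to aw$ weakly and the limit is free.

In (iii), the difference $w^k-w$ has coefficient $a^k$ and source $(a^k-a)w$. This source is bounded in $L^\infty(0,T;L^2)$ and tends weakly to zero. By the same compactness, its convolution with $e^{-tA}$ tends to zero in $C^0([0,T];L^2)$. Gronwall's inequality gives the claim.

For (iv), differentiate $\langle w,e_n\rangle\langle\psi,e_n\rangle$, integrate over $[\theta,T]$, and sum over $n$. The terms containing $a$ cancel. The boundary terms converge by dominated convergence, since $\Vert\psi[t]\Vert_Y$ is integrable.

For \eqref{sys}, the operator $A=-\mathcal D\nabla^2$ with Neumann conditions is self-adjoint with compact resolvent, and $Y$ embeds compactly in $H^1(\Omega)$. The input profiles belong to the dual of $H^1(\Omega)$. Hence the input term is again bounded in $L^2$ by $C\sup|V|$, and step responses lie in $H^1(\Omega)$, where the traces are continuous. The rest of the argument is unchanged.\qed

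\section*{Appendix B\\Proof of Proposition \ref{key}}
Let $\delta$ and $n_*$ be as in Lemma \ref{lem2}. For $\eta\in(0,1]$, we call a solution with $V=0$ \emph{$\eta$-quiet} on $[t,t']$ if $w[r]\ne0$ and $\Vert g[r]\Vert\le\eta\Vert w[r]\Vert$ on this interval, and
\[
|\Lambda_iw|\le\eta\Vert w[r_i+\delta]\Vert\qquad\text{whenever }t<r_i\le t'-h.
\]
A quiet solution is nearly free, and it is quiet on every subinterval.

\textit{Step 1: a solution that stays quiet starts at a high level.} We claim that there are $\eta\in(0,1]$ and $T_0\ge h$ such that $\nu(w[t])>n_*$ whenever $w$ is $\eta$-quiet on $[t,t+T_0]$.

Otherwise, after translating time, there are solutions $w^k$ that are $(1/k)$-quiet on $[0,k]$, with $\Vert w^k[0]\Vert=1$ and $\nu(w^k[0])\le n_*$. Each has its own coefficient and schedule. By Lemma \ref{lem1}, the level stays at most $n_*$, and
\[
2^{-1/2}e^{-(\mu_{n_*}+2K)t}\le\Vert w^k[t]\Vert\le2^{1/2}e^{-(\mu_0-2K)t}.
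\]
Thus the sources and the readings tend to zero on bounded intervals. Number the instants of each schedule starting from the first one in $[1,1+h]$. By Proposition \ref{wp}(ii) and a diagonal argument, along a subsequence each instant converges, and $w^k$ converges in $C^1$, locally uniformly on $(0,\infty)$.

The limit $w$ is free, and $w[t]\ne0$ for all $t>0$. The limiting instants are at least $\tau$ apart, and all the corresponding readings of $w$ vanish. For either kind of reading, $\gamma w$ therefore has infinitely many zeros in $[1,\infty)$. Each of them lowers the zero number, which is finite at $t=1/2$ by Proposition \ref{sturm}. This is a contradiction.

\textit{Step 2: a quiet solution decays at the cubic rate.} Let $w$ be $\eta$-quiet on $[t,\theta]$. By Step 1 and Lemma \ref{lem1}, its level exceeds $n_*$ and is nonincreasing on $[t,\theta-T_0]$, if this interval is nonempty. By Lemma \ref{lem2}, the level cannot be constant on any window $[r_i-2\delta,r_i+2\delta]$ contained in this interval. It therefore drops across each such window. The windows have disjoint interiors, and consecutive centers are at most $h$ apart. Hence
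\[
\nu(w[r])\ge(\theta-r)/h-C,\qquad r\in[t,\theta].
\]
From \eqref{up} and \eqref{spec}, we obtain, for integers $0\le j\le\theta-t-1$,
\[
\Vert w[\theta-j]\Vert\le\exp\big(-\varepsilon\pi^2j^2/h^2+C(1+j)\big)\Vert w[\theta-j-1]\Vert.
\]
We multiply these inequalities and use \eqref{up} with $n=0$ on the remaining interval. This gives
\begin{equation}\label{quiet}
\Vert w[t]\Vert\ge2\varphi(\theta-t)\Vert w[\theta]\Vert\qquad\text{whenever $w$ is $\eta$-quiet on $[t,\theta]$},
\end{equation}
where $\varphi(r)=\exp\big(\kappa r^3/h^2-C(1+r^2)\big)$ and $\varphi(0)\le1/2$.

\textit{Step 3: removal of quietness.} Choose the constant in $\beta_h$ so large that
\begin{equation}\label{choice}
1/\beta_h(r)\le\eta\varphi(r')\qquad\text{whenever }r'\ge0\text{ and }r-\delta\le r'\le r.
\end{equation}
Suppose that \eqref{ioss} fails. By homogeneity, we may assume that $\Vert w[\theta]\Vert=1$ and that the right side of \eqref{ioss} is less than $1$. Let $t_*$ be the smallest time in $[0,\theta]$ such that $\Vert w[t]\Vert\ge\varphi(\theta-t)$ for all $t\in[t_*,\theta]$.

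We have $\Vert g[t]\Vert\le1/\beta_h(\theta-t)$ and $|\Lambda_iw|\le1/\beta_h(\theta-r_i)$. By \eqref{choice}, $w$ is $\eta$-quiet on $[t_*,\theta]$. Then \eqref{quiet} gives $\Vert w[t_*]\Vert\ge2\varphi(\theta-t_*)$. By continuity and minimality, $t_*=0$. Hence $\beta_h(\theta)\Vert w[0]\Vert\ge2/\eta>1$, a contradiction.\qed

\section*{Appendix C\\Proof of Proposition \ref{plan}}
Waiting with zero input for the first $t_j\ge\theta$ takes at most time $h$ and costs a constant factor. Thus we may assume that $\theta=t_0=0$.

\textit{Step 1: the linear case.} Let $\tilde f=a(x,t)w$ with $\Vert a\Vert_\infty\le L$. Let $\beta$ be the weight of Proposition \ref{key} for the trace $\gamma_1$. Consider pairs $(g,\ell)$, where $g\in L^\infty(\mathbb R_+;L^2)$ has bounded support and $\ell$ is a finitely supported sequence. Equip them with the norm
\[
\mathcal N(g,\ell)=\max\Big\{\sup_t\beta(t)\Vert g[t]\Vert,\ \max_j\beta(t_{j+1})|\ell_j|\Big\}.
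\]
Let $\psi^g$ be the solution of the adjoint equation in Proposition \ref{wp}(iv) that vanishes for large times. Let $\ell_j^g$ be the mean of $\gamma_1\psi^g$ over $[t_j,t_{j+1}]$. We reverse time from an instant $t_J$ beyond the support of $g$ and apply Proposition \ref{key}. This gives
\[
\Vert\psi^g[0]\Vert\le\mathcal N(g,\ell^g).
\]
By the Hahn--Banach theorem, the linear functional $(g,\ell^g)\mapsto\langle\zeta,\psi^g[0]\rangle$ extends to a functional $\Phi$ on all pairs, of norm at most $\Vert\zeta\Vert$. Define the held input $V$ by
\[
\Phi(0,\ell)=-b\sum_j(t_{j+1}-t_j)V_j\ell_j.
\]
Then
\begin{equation}\label{box}
|V_j|\le\frac{\beta(t_{j+1})}{|b|\tau}\Vert\zeta\Vert.
\end{equation}
Let $w$ be the solution with this input and $w[0]=\zeta$. By \eqref{dual},
\[
\int_0^\infty\langle w[t],g[t]\rangle dt=\Phi(g,\ell^g)-\Phi(0,\ell^g)=\Phi(g,0).
\]
Take $g[t]=w[t]/(\beta(t)\Vert w[t]\Vert)$ where $t\le T$ and $w[t]\neq0$, and $g[t]=0$ elsewhere. Letting $T\to\infty$ gives
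\[
\int_0^\infty\frac{\Vert w[t]\Vert}{\beta(t)}dt\le\Vert\zeta\Vert.
\]
Hence every interval $[t-1,t]\subset\mathbb R_+$ contains a time $r$ with $\Vert w[r]\Vert\le\beta(r)\Vert\zeta\Vert$. For $t<1$, we use $r=0$ instead. Proposition \ref{wp}(i) and \eqref{box} now give \eqref{planest}, with a constant independent of $a$.

\textit{Step 2: the nonlinear case.} Let $\mathcal A$ be the ball $\{\Vert a\Vert_\infty\le L\}$ with the weak-$*$ topology. Let $\mathcal K$ be the set of sequences satisfying \eqref{box}, with the product topology. Both sets are convex, compact, and metrizable. Let $w^{a,V}$ be the linear solution starting from $\zeta$. To each $(a,V)\in\mathcal A\times\mathcal K$, associate the set of all $(a',V')\in\mathcal A\times\mathcal K$ such that
\[
a'w^{a,V}=\tilde f(\cdot,\cdot,w^{a,V})\quad\text{a.e.},\qquad\text{and}\qquad (w^{a,V'},V')\text{ satisfies \eqref{planest}}.
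\]
This set is nonempty by the Lipschitz condition and Step 1, and it is convex. The graph of the correspondence is closed by Proposition \ref{wp}(iii).

The Kakutani--Fan--Glicksberg theorem \cite{glicksberg} states that a correspondence with closed graph and nonempty convex values, from a compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. At a fixed point $(a,V)$, the function $w^{a,V}$ solves the nonlinear equation and satisfies \eqref{planest}.\qed

\section*{Appendix D\\Proof of Proposition \ref{slow}}
\textit{Step 1: solutions that use up their zeros.} Let $v$ be a free solution on $[0,S]$ with $v[0]\in X_N\setminus\{0\}$. Suppose that one of its traces vanishes at $N$ distinct instants $r_i\in(0,S]$, and that for some $\tau>0$,
\begin{equation}\label{sparse}
\#\{i:r_i\ge t\}\le(S-t)/\tau+2,\qquad t\in[0,S].
\end{equation}
Extend $v$ beyond $S$ with $a=0$. By \eqref{count}, we have $Z(v[t])\le(S-t)/\tau+2$ on $(0,S]$ and $Z(v[t])=0$ for $t>S$. By continuity, $v[S]$ does not change sign.

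Take $n_*$ from Lemma \ref{lem2} with $h=\tau$, and let $\nu_k=\nu(v[k\tau])$. We show by induction that
\[
\nu_k\le n_*+S/\tau-k+3,\qquad 0\le k\tau\le S.
\]
For $k=0$, this follows from $\nu_0\le N$ and \eqref{sparse}. The inductive step is immediate if $\nu_{k+1}\le n_*$ or $\nu_{k+1}\le\nu_k-1$. In the remaining case, Lemma \ref{lem1} shows that the level is constant and exceeds $n_*$ on $[k\tau,(k+1)\tau]$. Lemma \ref{lem2} then gives
\[
\nu_{k+1}\le Z\big(v[(k+\tfrac12)\tau]\big)\le S/\tau-k+\tfrac32,
\]
which completes the induction.

It follows that $\nu(v[t])\le(S-t)/\tau+C$ on $[0,S]$. Applying \eqref{low} on unit intervals and using \eqref{spec}, we obtain
\begin{equation}\label{half}
\Vert v[S]\Vert\ge\exp\big(-\kappa S^3/\tau^2-C(1+S^2)\big)\Vert v[0]\Vert.
\end{equation}

\textit{Step 2: an angle bound.} For each $n$, there is $c>0$ with the following property. If $v,v'$ are nonzero free solutions on $[0,1]$, with initial levels at most $n$ and with $v[1],v'[1]\ge0$, then
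\begin{equation}\label{angle}
\langle v[1],v'[1]\rangle\ge c\Vert v[1]\Vert\Vert v'[1]\Vert.
\end{equation}
Suppose not. Normalize the initial states of a sequence of counterexamples, extend the solutions to $[0,2]$, and apply Proposition \ref{wp}(ii). By Lemma \ref{lem1}, the two limits are free solutions that never become zero. Their profiles at time $1$ are nonnegative and orthogonal. This is impossible, because each has finitely many zeros by Proposition \ref{sturm}.

\textit{Step 3: duality.} The jumps of $V$ divide $(\theta,T)$ into $N'$ intervals. Since $\dim X_{N'}=N'+1$, there is an adjoint solution $\psi$ without a source, with $\psi[T]\in X_{N'}\setminus\{0\}$, such that $\gamma_1\psi$ has zero mean on each interval. By \eqref{dual},
\[
\langle w[T],\psi[T]\rangle=\langle w[\theta],\psi[\theta]\rangle.
\]
Choose a zero of $\gamma_1\psi$ inside each of the $N'$ intervals. At most $(t-\theta)/\tau_a+2$ of these zeros lie in $[\theta,t]$. Hence Step 1 applies to $t\mapsto\psi[T-t]$ with $S=T-\theta$ and $\tau=\tau_a$. It also applies to $w$ with $S=\theta$ and $\tau=\tau_s$.

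Thus neither $w[\theta]$ nor $\psi[\theta]$ changes sign. Since $T\ge T_1$, we have $\theta\ge1$ and $T-\theta\ge1$, and the levels of $w[\theta-1]$ and $\psi[\theta+1]$ are at most $C$. After changing signs if needed, \eqref{angle} and \eqref{half} give
\[
\Vert w[T]\Vert\Vert\psi[T]\Vert\ge c\Vert w[\theta]\Vert\Vert\psi[\theta]\Vert
\ge\exp\Big(-\frac{\kappa\theta^3}{\tau_s^2}-\frac{\kappa(T-\theta)^3}{\tau_a^2}-CT^2\Big)\Vert w[0]\Vert\Vert\psi[T]\Vert.
\]
For the chosen $\theta$, we have $\theta^3/\tau_s^2+(T-\theta)^3/\tau_a^2=T^3/(\tau_s+\tau_a)^2$. This proves \eqref{slowest}.\qed

\end{document}
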